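\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gt}{\widetilde G}
\newcommand{\Lt}{\widetilde L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Support Range and Growth Shortfall\\
for Simultaneous Bets under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
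Consider simultaneous bets on finitely many events, each with strict overround. Long showed that under mutual independence the optimal support is found event by event from the threshold $(1-P)/(1-Q)$. We determine what survives under $k$-wise independence. First, for constant relative risk aversion at most one and joint laws with no null states, we find exactly which supports one event can have when the other events have edge ratios at most a given $R>1$. Every support that is possible under pairwise independence remains possible, for all large $m$, when any $m-1$ of the $m$ events are independent. Second, suppose that the Kelly portfolio computed under independence predicts growth rate at most $\tau\le1$. Its worst-case growth shortfall under $k$-wise independence, over any number of events, is
\[
\infty\quad(k=2,3),\qquad \Theta(\tau)\quad(k=4,5),\qquad \Theta_k(\tau^{3/2})\quad(k\ge6).
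\]
Under five-wise independence the true growth rate can be negative, however small the predicted rate. Under six-wise independence it is positive whenever the predicted rate is positive and below an absolute constant.
\end{abstract}

\section{Introduction}
The log-optimal bet on one multi-outcome event goes back to Kelly \cite{Kelly}. For many independent events, Whitrow \cite{Whitrow} and Tepelyan and Lam \cite{TL} give algorithms for the stakes. Long \cite{Long} proves that, when cash is positive, the support is the union of the single-event supports for every differentiable, increasing, strictly concave utility. Companion papers treat parlays on independent events \cite{LongParlay} and a risk constraint on a single event \cite{LongRisk}. In \cite{Long}, independence is described as the structural boundary of the support theorem, because the proof needs a continuation factor common to all inactive outcomes.

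We measure how far that hypothesis can be relaxed along the scale of $k$-wise independence. For the support, Theorem \ref{thm:support} replaces the threshold identity by a pair of inequalities. They hold under pairwise independence, and no fixed higher order improves them. For the growth rate, Theorem \ref{thm:growth} finds three regimes, with transitions at $k=4$ and $k=6$. The main obstruction is the same in both problems. A Kelly bettor with many favorable bets can hold exponentially little cash, so the state in which every bet loses matters even when it is very unlikely.

The closest question of this kind that we know comes from auction design. Gravin and Wang \cite{GW} show that Myerson's auction keeps a constant fraction of its revenue under three-wise, but not pairwise, independence. See \cite{AW} for prophet inequalities under limited independence. Our tools draw on the approximation of product distributions by Even et al.\ \cite{EGLNV}, and on the bounds of Benjamini, Gurel-Gurevich and Peled \cite{BGP} and Peled, Yadin and Yehudayoff \cite{PYY} for the probability that $k$-wise independent bits all equal one. Those results concern bounded test functions. Here the test function is a logarithm, and the error must be compared with a growth rate that may be arbitrarily small.

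\section{Model and first-order conditions}
We use the notation of \cite{Long}. Event $\ell\in\{1,\dots,m\}$ has outcome $X_\ell$ in a finite set, with probabilities $p_{\ell i}>0$, prices $\pi_{\ell i}>0$ and edge ratios $r_{\ell i}=p_{\ell i}/\pi_{\ell i}$. Throughout, every event has strict overround: $\sum_i\pi_{\ell i}>1$. Cash $c\ge0$ and wagers $g_{\ell i}\ge0$ obey a budget and produce terminal wealth $W$:
\[
c+\sum_{\ell,i}\pi_{\ell i}g_{\ell i}=1,\qquad W=c+\sum_\ell g_{\ell,X_\ell}.
\]
The bettor maximizes expected utility, with $U'(w)=w^{-\gamma}$ and $\gamma>0$. The Kelly case is $\gamma=1$. Outcome $i$ of event $\ell$ is \emph{active} if $g_{\ell i}>0$, and the active outcomes form the \emph{support} of that event.

\begin{definition}
A joint law with the given marginals is \emph{$k$-wise independent} if every family of at most $k$ events is independent. It is \emph{positive} if every product-state has positive probability.
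\end{definition}

\begin{proposition}[First-order conditions]\label{prop:kkt}
Under a positive law the optimal portfolio is unique, has $c>0$, and leaves an outcome of each event inactive. A feasible portfolio with $c>0$ is optimal if and only if, with $\lambda=\E U'(W)$,
\begin{equation}\label{eq:kkt}
\E\bigl[\one_{\{X_\ell=i\}}U'(W)\bigr]\le\lambda\pi_{\ell i}\quad\text{for all }\ell,i,\qquad\text{with equality if }g_{\ell i}>0.
\end{equation}
\end{proposition}

\begin{proof}
The budget set is compact and the objective is upper semicontinuous, so an optimum exists. Since $U'(0+)=\infty$, mixing in a little cash shows that $W>0$ in every state. If all outcomes of an event were active, replacing their common part by cash would free money. Hence each event has an inactive outcome, and $c=\min W>0$. Strict concavity determines $W$, which then determines $(c,g)$. Finally, \eqref{eq:kkt} is the Kuhn--Tucker system with positive cash.
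\end{proof}

Rescaling a portfolio does not affect \eqref{eq:kkt}. In constructions we may therefore impose the budget last.

\section{The exact range of supports}
Fix event $1$ and drop its index. For a set $A$ of its outcomes, put $P_A=\sum_{i\in A}p_i$ and $Q_A=\sum_{i\in A}\pi_i$. Define
\[
f(\theta):=\sum_i\min\{\pi_i,\;p_i/\theta\}.
\]
This continuous function equals $\sum_i\pi_i>1$ for $\theta\le\min_ir_i$ and then decreases strictly to zero. For $R\ge1$, let $\theta_R$ be the solution of $f(\theta_R)=1/R$. With $A=\{i:r_i>\theta_1\}$, the equation $f(\theta_1)=1$ reads $\theta_1=(1-P_A)/(1-Q_A)$. Thus $\theta_1$ is the threshold of \cite{Long}.

An \emph{$R$-extension} of event $1$ is a market containing it, together with a positive joint law, in which all outcomes of the other events have edge ratio at most $R$.

\begin{theorem}[Support range]\label{thm:support}
Let $0<\gamma\le1$ and $R>1$. For a set $A$ of outcomes of event $1$, the following are equivalent.
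\begin{enumerate}[label=\textup{(\alph*)}]
\item $A$ is the optimal support of event $1$ in some pairwise independent $R$-extension.
\item For every sufficiently large $m$, $A$ is the optimal support of event $1$ in some $(m-1)$-wise independent $R$-extension with $m$ events.
\item $Q_A<1$, and
\begin{equation}\label{eq:range}
\frac{1-P_A}{1-Q_A}<\theta_R,\qquad r_j<\theta_R\quad\text{for all }j\notin A.
\end{equation}
\end{enumerate}
In \textup{(b)}, the total variation distance from the product law can be taken exponentially small in $m$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a).

\emph{(a) implies (c).} Let $B=W-g_{X_1}$, $b=\E B$ and $\theta=\lambda/U'(b)$. Pairwise independence gives $\E[B\mid X_1]=b$. Put
\[
y_i=p_iU'(g_i+b)/\lambda,\qquad q_i=\E\bigl[\one_{\{X_1=i\}}U'(W)\bigr]/\lambda.
\]
Convexity of $U'$ and \eqref{eq:kkt} give $y_i\le q_i\le\pi_i$. Also $y_i\le p_i/\theta$, with equality for $i\notin A$. For $g\ge0$, the function
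\[
x\longmapsto xU'(g+x)=(g+x)^{1-\gamma}-g(g+x)^{-\gamma}
\]
is concave because $\gamma\le1$. Using $c>0$ and the edge bound, then \eqref{eq:kkt}, and then Jensen's inequality, we obtain
\[
\frac bR<c+\sum_{\ell\ge2}\sum_i\pi_{\ell i}g_{\ell i}=\frac{\E[BU'(W)]}{\lambda}\le b\sum_iy_i\le bf(\theta).
\]
Hence $\theta<\theta_R$. For $j\notin A$, the inequality $y_j\le\pi_j$ says that $r_j\le\theta$. Finally $P_A<1$, so
\[
1=\sum_iq_i\ge Q_A+\frac{1-P_A}{\theta}>Q_A+\frac{1-P_A}{\theta_R}.
\]

\emph{(c) implies (b).} Choose $\theta<\theta_R$ so that \eqref{eq:range} holds with $\theta$ in place of $\theta_R$. Since $Q_A+(1-P_A)/\theta<1<\sum_i\pi_i$, there is a probability vector $q$ with
\[
q_i=\pi_i\quad(i\in A),\qquad p_j/\theta<q_j<\pi_j\quad(j\notin A).
\]
Put $\nu_j=q_j-p_j/\theta$ for $j\notin A$, $\nu=\sum_{j\notin A}\nu_j>0$, and $b=\theta^{1/\gamma}$. Fix $\alpha\in(1/2,1)$ with $p_i\alpha>1-\alpha$ for all $i$.

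The other events are $n=m-1$ bits. Let $N$ be their sum and $\delta=(1-\alpha)^n$. For a positive probability vector $w$, give outcome $i$ together with a bit string of sum $N$ the probability
\[
p_i\alpha^N(1-\alpha)^{n-N}+(w_i-p_i)(-1)^N\delta.
\]
This equals $w_i\delta$ when $N=0$, and it is positive for $N\ge1$ by the choice of $\alpha$. Summing over $i$, or over any one bit, removes the second term. The law is therefore $(m-1)$-wise independent. Its distance from the product law is at most $2^n\delta$, which is exponentially small.

Place the wager $b/(n\alpha)$ on outcome $1$ of each bit. For $y>0$, separating the state $N=0$ gives
\[
\Psi_i(y):=\E\Bigl[\one_{\{X_1=i\}}\Bigl(y+\frac{bN}{n\alpha}\Bigr)^{-\gamma}\Bigr]
=w_i\delta y^{-\gamma}+p_ia_n(y)+(w_i-p_i)e_n(y).
\]
Here $a_n(y)=\E[(y+bN/(n\alpha))^{-\gamma};N\ge1]$ and $|e_n(y)|\le2^n\delta(n/b)^\gamma\to0$. Both functions are continuous and do not depend on $w$. The integrand in $a_n$ is at most $(n/b)^\gamma$, so Hoeffding's inequality gives $a_n(y)\to(y+b)^{-\gamma}$ uniformly in $y\ge0$.

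We next choose $w$, $c$ and $g$ so that $\Psi_i(c+g_i)=q_i$ for every $i$. If $A$ is empty, put $\beta=1$. Otherwise put $w_i=(1-\beta)/|A|$ for $i\in A$, with $\beta\in(0,1)$ so small that $w_i\nu/\beta>\pi_i$ on $A$. Let $c=(s\delta)^{1/\gamma}$, where $s\in[\beta/(2\nu),2\beta/\nu]$. For $j\notin A$, the equation $\Psi_j(c)=q_j$ has the solution
\[
w_j(s)=\frac{q_j-p_ja_n(c)+p_je_n(c)}{1/s+e_n(c)}=s\nu_j+o(1),
\]
uniformly in $s$. For large $n$, the intermediate value theorem gives $s=\beta/\nu+o(1)$ with $\sum_{j\notin A}w_j(s)=\beta$. This fixes $c$ and a positive probability vector $w$. Set $g_j=0$ for $j\notin A$. For $i\in A$ we have $\Psi_i(c)\ge w_i/s>\pi_i$, and $\Psi_i$ decreases continuously to zero. So there is $g_i>0$ with $\Psi_i(c+g_i)=\pi_i$.

Now $\lambda=\sum_iq_i=1$, and \eqref{eq:kkt} holds for event $1$. For each bit, price outcome $0$ at $1$ and outcome $1$ at $\pi^*=\E[(N/n)W^{-\gamma}]$. The bits have strict overround, and they satisfy \eqref{eq:kkt} by symmetry.

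It remains to bound the edge ratio $\alpha/\pi^*$. For fixed $y>0$ we have $\Psi_i(y)\to p_i(y+b)^{-\gamma}$, so $\limsup_ng_i\le(r_i^{1/\gamma}-b)_+$ for every $i$. Since $c\to0$ and $N/n\to\alpha$ in probability,
\[
\liminf_n\frac{\pi^*}{\alpha}\ge\sum_i\frac{p_i}{\max\{r_i,\theta\}}=f(\theta)>\frac1R.
\]
Thus the market is an $R$-extension for large $n$. Rescale the portfolio to meet the budget and apply Proposition \ref{prop:kkt}.
\end{proof}

\begin{corollary}[Backing the wrong side]
Let event $1$ be a fair coin with prices $(0.49,0.53)$. For all large $m$, it has an $(m-1)$-wise independent $1.1$-extension with $m$ events in which the Kelly bettor backs the side priced at $0.53$ and does not back the side priced at $0.49$.
\end{corollary}

\begin{proof}
Both edge ratios are below $1.1$, so $\theta_{1.1}=1.1$. For $A=\{2\}$ we have $(1-P_A)/(1-Q_A)=50/47<1.1$.
\end{proof}

The stake on the wrong side tends to zero in this construction, so the corollary does not measure the cost of wrongly assuming independence. We turn to that cost now.

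\section{Three markets with a growth shortfall}
From here on $\gamma=1$ unless stated otherwise. The symbols $\E$ and $\Prob$ refer to the product law, and $W$ is the wealth of the Kelly portfolio for that law. Multiplying \eqref{eq:kkt} by $g_{\ell i}$, summing, and adding $c\lambda$ shows that $\lambda=1$, that is,
\begin{equation}\label{eq:harmonic}
\E[1/W]=1.
\end{equation}
Let $\Et$ denote expectation under another law with the same marginals. The \emph{predicted} and \emph{true} growth rates are
\[
G=\E\log W\ge0,\qquad \Gt=\Et\log W.
\]

\begin{definition}
The \emph{worst-case shortfall} $\Delta_k(\tau)$ is the supremum of $G-\Gt$ over all markets with $G\le\tau$ and all $k$-wise independent laws.
\end{definition}

Restricting to positive laws gives the same supremum, since we may mix in a small amount of the product law.

To build examples, take bits $X_\ell$ and any $V=a+\sum_\ell y_\ell X_\ell$ with $a,y_\ell>0$. Put $W=V\,\E[1/V]$. Price outcome $1$ of bit $\ell$ at $\E[X_\ell/W]$, and price outcome $0$ strictly above $\E[(1-X_\ell)/W]$. Then overround is strict, the portfolio costs $\E[W/W]=1$, and \eqref{eq:kkt} holds. So $W$ is the Kelly wealth of this market, and
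\begin{equation}\label{eq:design}
G=\E\log V+\log\E[1/V],\qquad \Gt=\Et\log V+\log\E[1/V].
\end{equation}

\begin{proposition}[Unbounded loss under three-wise independence]\label{prop:three}
For every $\tau>0$, there are markets with $G\le\tau$ and three-wise independent laws for which $\Gt$ is arbitrarily negative.
\end{proposition}

\begin{proof}
Let $\rho=2^{-1/n}$ with $n\ge3$, and let $m=2^r$. For fair bits $X_0,X_1,\dots$, put
\[
V=\rho^m+(1-\rho)\sum_{\ell<m}\rho^\ell X_\ell\ \ge\ V_\infty:=(1-\rho)\sum_{\ell\ge0}\rho^\ell X_\ell.
\]
Under independence, grouping the indices modulo $n$ gives $V_\infty=(1-\rho)\sum_{j<n}\rho^ju_j$, where the $u_j$ are independent and uniform on $[0,2]$. Each coefficient is at least $1/(4n)$. The arithmetic--geometric mean inequality therefore gives $\E V_\infty^{-2}\le4(1-2/n)^{-n}$, which is bounded in $n$. As $n\to\infty$, $V_\infty\to1/2$ in probability, and hence $\E[1/V_\infty]\to2$. Also $G\le\log(\E V\,\E[1/V_\infty])$, and $\E V\to1/2$ as $m\to\infty$. So we can fix $n$ such that $G\le\tau$ for all large $r$.

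For the other law, identify $\ell<m$ with its binary digits, and let $X_\ell$ be the value at $\ell$ of a uniformly random affine function on $\mathbb F_2^r$. These bits are three-wise independent. For $j\le r$, the first $2^j$ of them vanish with probability $2^{-j-1}$. The number $K$ of leading zeros thus satisfies
\[
\Et K\ge\sum_{j=1}^r2^{j-1}2^{-j-1}=r/4.
\]
Since $V\le\rho^K$, \eqref{eq:design} gives $\Gt\le(r/4)\log\rho+\log\E[1/V_\infty]\to-\infty$.
\end{proof}

The next law uses the weight distribution of the Kerdock code \cite{Kerdock}. We verify the needed property directly.

\begin{proposition}[Negative growth under five-wise independence]\label{prop:five}
As $m\to\infty$ through even squares, there are markets of $m$ identically priced fair coins and five-wise independent laws with
\[
G=\frac{1+o(1)}{2m},\qquad \Gt=\bigl(1-2\log2+o(1)\bigr)G<0.
\]
\end{proposition}

\begin{proof}
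Let $N$ be the sum of the bits, $\sigma=2N/m-1$, and $V=1+\sigma+m^22^{-m}$. Under independence the odd moments of $\sigma$ vanish, and
\begin{equation}\label{eq:moments}
\E\sigma^2=m^{-1},\qquad\E\sigma^4=3m^{-2}-2m^{-3}.
\end{equation}
The state $N=0$ contributes $m^{-2}$ to $\E[1/V]$ and $O(m2^{-m})$ to $\E\log V$. The rest of $\{\sigma<-1/2\}$ has probability at most $e^{-m/8}$, and $V\ge2/m$ there. Taylor expansion on $\{\sigma\ge-1/2\}$ now gives
\[
\E[1/V]=1+\frac1m+O(m^{-2}),\qquad\E\log V=-\frac1{2m}+O(m^{-2}).
\]

For the other law, let $\sigma$ take each of the values $\pm1$ with probability $m^{-2}$, each of $\pm m^{-1/2}$ with probability $(m-2)/(2m)$, and $0$ with probability $(2m-2)/m^2$. Each value corresponds to an integer $N$. Given $N$, choose the bit string uniformly. This law of $\sigma$ is symmetric and satisfies \eqref{eq:moments}, so the first five moments of $N$ are binomial. Any $j\le5$ specified bits therefore all equal one with probability $\Et\binom Nj/\binom mj=2^{-j}$, which proves five-wise independence. Finally,
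\[
\Et\log V=\frac{\log(m^22^{-m})}{m^2}+\frac{m-2}{2m}\log\Bigl(1-\frac1m\Bigr)+O(m^{-2})
=-\frac{\log2+\frac12+o(1)}{m}.
\]
Substitute these estimates into \eqref{eq:design}.
\end{proof}

\begin{proposition}[A shortfall at every order]\label{prop:any}
For each $k\ge2$ there is $c_k>0$ with $\Delta_k(\tau)\ge c_k\tau^{3/2}$ for $0<\tau\le1$.
\end{proposition}

\begin{proof}
Take $n=k+1$ fair bits with sum $N$, and one more bit $X_0$ with $\Prob(X_0=0)=\eta^3$, where $0<\eta\le1/(n+1)$. Put $V=X_0+\eta(1+N)$. Applying $\log x\le x-1$ twice in \eqref{eq:design} gives
\[
G\le\E\frac{(V-1)^2}{V}\le\bigl((n+1)^2+1\bigr)\eta^2.
\]
The law with density $1+(-1)^N$ is $k$-wise independent. Frullani's formula
\begin{equation}\label{eq:frullani}
\log w=\int_0^\infty(e^{-t}-e^{-tw})\,\frac{dt}t
\end{equation}
yields
\[
G-\Gt=\int_0^\infty\E[e^{-tX_0}]\,e^{-t\eta}\Bigl(\frac{1-e^{-t\eta}}2\Bigr)^n\frac{dt}t
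\ \ge\ \eta^3\,2^{-n}\int_0^\infty e^{-t}(1-e^{-t})^n\frac{dt}t.
\]
Take $\eta^2=\tau/((n+1)^2+1)$.
\end{proof}

\section{Uniform bounds on the shortfall}
We now show that these examples have the largest possible order. The notation $\lesssim$ hides absolute constants only. Write
\[
W=\sum_\ell Y_\ell,\qquad Y_\ell=g_{\ell,X_\ell}+c/m>0.
\]
As in the numerical method of \cite{TL}, we combine \eqref{eq:frullani} with Laplace transforms. For $t>0$, put
\[
L(t)=\E e^{-tW},\quad\Lt(t)=\Et e^{-tW},\quad\psi_\ell=-\log\E e^{-tY_\ell},\quad x_\ell=e^{\psi_\ell}-1,
\]
and let $\psi=\sum_\ell\psi_\ell=-\log L$. By \eqref{eq:harmonic}, $\int_0^\infty L=1$. Since $L$ decreases, $tL(t)\le1$, so
\begin{equation}\label{eq:psi}
\psi\ge\log t.
\end{equation}
Let $\exp_d(z)=\sum_{j\le d}z^j/j!$. The next lemma rests on a weighted form of Rao's bound; the case of identically distributed bits is \cite[Theorem 23]{BGP}.

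\begin{lemma}[Laplace bound]\label{lem:laplace}
Let $M_d=\sum_{|I|\le d}\prod_{\ell\in I}x_\ell$. Then $M_d\ge\exp_d(\psi)$. Under $2d$-wise independence, $\Lt(t)\le1/M_d$.
\end{lemma}

\begin{proof}
As a power series in the $\psi_\ell$, $M_d$ consists of the terms of $\exp(\sum_\ell\psi_\ell)$ that involve at most $d$ distinct variables. These include all terms of degree at most $d$.

Given the outcomes, independently set $\zeta_\ell=x_\ell$ with probability $e^{-tY_\ell}$, and $\zeta_\ell=-1$ otherwise. The $\zeta_\ell$ are $2d$-wise independent, with mean zero and variance $x_\ell$. Hence $K=\sum_{|I|\le d}\prod_{\ell\in I}\zeta_\ell$ has second moment $M_d$. With probability $\Lt(t)$, every $\zeta_\ell$ equals $x_\ell$, and then $K=M_d$. Thus $\Lt(t)M_d^2\le M_d$.
\end{proof}

\begin{proposition}[Additive bound]\label{prop:additive}
There are finite constants $\kappa_d$, $d\ge2$, with $\kappa_d\to0$, such that $G-\Gt\le\kappa_d(G+3)$ under $2d$-wise independence.
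\end{proposition}

\begin{proof}
Put
\[
\kappa_d=\sup_{z>0}\frac{(1+z)^2}{1-e^{-z}}\Bigl(\frac1{\exp_d(z)}-e^{-z}\Bigr).
\]
For $d\ge2$ these functions extend continuously to $[0,\infty]$, and they decrease pointwise to zero as $d\to\infty$. So $\kappa_d$ is finite, and $\kappa_d\to0$ by Dini's theorem. From \eqref{eq:frullani} and $\int L=1$ we get $\int_0^1(1-L)\,dt/t\le G+2$. Lemma \ref{lem:laplace} and \eqref{eq:psi} now give
\[
G-\Gt=\int_0^\infty(\Lt-L)\frac{dt}t\le\kappa_d\int_0^1(1-L)\frac{dt}t+\kappa_d\int_1^\infty\frac{dt}{t(1+\log t)^2}\le\kappa_d(G+3).\qedhere
\]
\end{proof}

This bound does not vanish with $G$. For the rest of the section, assume that $G$ is positive and below a sufficiently small absolute constant. Put $\eps=\sqrt G$ and $T=1/\eps$, and split the logarithm as
\begin{equation}\label{eq:split}
\log w=F(w)-H(w),\qquad H(w)=\int_T^\infty e^{-tw}\frac{dt}t.
\end{equation}
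Then $F'(w)=\int_0^Te^{-tw}dt$. So $F$ is concave, $0<F'(w)\le1/w$, and $|F'''(w)|\lesssim(w+\eps)^{-3}$.

We also truncate the summands. Let $Z_\ell=\min\{Y_\ell,2\}$ have mean $\mu_\ell$ and variance $v_\ell$. Put
\[
S=\sum_\ell Z_\ell,\qquad\mu=\sum_\ell\mu_\ell,\qquad v=\sum_\ell v_\ell,\qquad\xi_\ell=Z_\ell-\mu_\ell.
\]
Note that $\min\{S,2\}=\min\{W,2\}$. Relabel the events so that $\mu_1$ is largest, and let $\eta=\mu-\mu_1$.

\begin{lemma}[Consequences of small growth]\label{lem:small}
We have $v\lesssim G$ and $|\mu-1|\le0.01$. Moreover,
\begin{align}
\textstyle\sum_\ell\E[\log Y_\ell;\,Y_\ell>2]&\lesssim G,\label{eq:jumps}\\
\E\bigl[(Z_1+\eta)^{-1};\,Z_1+\eta\le0.96\bigr]&\lesssim G,\label{eq:drop}\\
\textstyle\sum_\ell\E\bigl[\xi_\ell^2/(\mu+\xi_\ell)\bigr]&\lesssim G,\label{eq:weighted}\\
tL(t)&\lesssim G\qquad(t\ge T).\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:harmonic}, $G=\E\phi(W)$, where $\phi(w)=\log w+1/w-1\ge0$. This function dominates a constant multiple of $\min\{(w-1)^2,1\}$ everywhere, of $1/w$ on $(0,0.96]$, and of $\log w$ on $[2,\infty)$.

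It follows that $\E\min\{(S-1)^2,1\}\lesssim G$, so $|\E e^{iS}|\ge\E\cos(S-1)\ge1-O(G)$. Applying $\cos x\le1-x^2/3$, valid for $|x|\le2$, to the difference of two independent copies of $Z_\ell$ gives $|\E e^{iZ_\ell}|^2\le1-2v_\ell/3$. Hence $|\E e^{iS}|^2\le e^{-2v/3}$, and $v\lesssim G$. Then
\[
\min\{(\mu-1)^2,1\}\le2v+2\E\min\{(S-1)^2,1\}\lesssim G.
\]

For $y\ge2$,
\[
1-\exp\Bigl(-\sum_\ell\Prob(Y_\ell>y)\Bigr)\le\Prob(W>y)\le\tfrac12,
\]
so $\sum_\ell\Prob(Y_\ell>y)\le2\Prob(W>y)$. The left side of \eqref{eq:jumps} is therefore at most $2\E[\log W;W>2]\lesssim G$.

The function $\phi(\min\{w,1\})$ is convex, and $Z_1+\eta=\E[S\mid Z_1]$. Jensen's inequality gives $\E\phi(\min\{Z_1+\eta,1\})\le G$, which proves \eqref{eq:drop}. Since $\mu+\xi_1=Z_1+\eta$ and $|\xi_1|\le2$, the first term of \eqref{eq:weighted} is $\lesssim v+G$. For $\ell\ge2$ we have $\mu+\xi_\ell\ge\mu/2$, so the other terms sum to $\lesssim v$.

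Finally, let $t\ge T$. Then $te^{-tW}\le1/W$ when $W\le1/2$, and $te^{-tW}\le te^{-t/2}\lesssim G$ otherwise. This proves \eqref{eq:tail}.
\end{proof}

\begin{lemma}[The smooth part]\label{lem:smooth}
Under four-wise independence, $|\Et F(W)-\E F(W)|\lesssim\eps^3$.
\end{lemma}

\begin{proof}
We write $F(W)$ as a sum of functions of at most two events, plus an error whose $L^1$ norm is $\lesssim\eps^3$ under every four-wise independent law. This suffices, since the product law is one such law. Put $s=S-\mu$. Three-wise independence gives
\begin{equation}\label{eq:cond}
\Et[(s-\xi_\ell)^2\mid X_\ell]\le v\lesssim\eps^2.
\end{equation}

\emph{Large payouts.} Let $J_\ell=Y_\ell-Z_\ell$, $I_\ell=\one_{\{Y_\ell>2\}}$ and $\Gamma(a,b)=F(a+b)-F(a)$. For $a\ge2$ and $b\ge0$, $\Gamma$ is $1$-Lipschitz in $a$, subadditive in $b$, and lies between $0$ and $\log(1+b/2)$. When $I_\ell=1$, both $S$ and $\mu+\xi_\ell$ are at least $2$. Also $F(W)-F(S)=\Gamma(S,\sum_\ell J_\ell)$, and this equals $\sum_\ell\Gamma(S,J_\ell)$ unless at least two of the $I_\ell$ are nonzero. Therefore
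\[
\Bigl|F(W)-F(S)-\sum_\ell\Gamma(\mu+\xi_\ell,J_\ell)\Bigr|\le\sum_{\ell\ne r}I_rI_\ell\log Y_\ell+\sum_\ell I_\ell|s-\xi_\ell|.
\]
By \eqref{eq:jumps} and \eqref{eq:cond}, the right side has expectation $\lesssim G^2+G\eps$.

\emph{The truncated sum.} For $x>-\mu$, define
\[
h(x)=\int_0^1(1-u)\bigl(F''(\mu+ux)-F''(\mu)\bigr)\,du,
\]
and put $D=s^2-\sum_\ell\xi_\ell^2$. Taylor's formula gives the identity
\begin{equation}\label{eq:taylor}
F(S)=\Bigl[F(\mu)+F'(\mu)s+\tfrac12F''(\mu)s^2+\sum_\ell\xi_\ell^2h(\xi_\ell)\Bigr]
+\sum_\ell\xi_\ell^2\bigl(h(s)-h(\xi_\ell)\bigr)+Dh(s).
\end{equation}
The bracket is a sum of functions of at most two events. We bound the other two terms. We have $h(0)=0$ and
\begin{equation}\label{eq:hprime}
|h'(x)|\lesssim\int_0^1\frac{(1-u)\,du}{(\mu+\eps+ux)^3}=\frac1{2(\mu+\eps)^2(\mu+\eps+x)}.
\end{equation}
Set $a=S+\eps$ and $b=\mu+\xi_\ell+\eps$. By \eqref{eq:hprime}, $|h(s)-h(\xi_\ell)|\lesssim|\log(a/b)|$. Since $a\ge\eps$,
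\[
|\log(a/b)|\le\frac{|a-b|}b+\frac{(a-b)^2}{\eps b},\qquad\frac1a\le\frac1b+\frac{|a-b|}{\eps b}.
\]
Together with \eqref{eq:cond}, these give
\begin{equation}\label{eq:two}
\Et\bigl[|h(s)-h(\xi_\ell)|\bigm|X_\ell\bigr]\lesssim\frac{\eps}{\mu+\xi_\ell},\qquad
\Et\Bigl[\frac1{S+\eps}\Bigm|X_\ell\Bigr]\lesssim\frac1{\mu+\xi_\ell}.
\end{equation}
By the first estimate and \eqref{eq:weighted}, the middle term of \eqref{eq:taylor} has $L^1$ norm $\lesssim\eps^3$.

For the last term, four-wise independence gives $\Et D^2\le2v^2\lesssim\eps^4$. From \eqref{eq:hprime} and the inequality $\log^2(x/y)\le(x-y)^2/(xy)$,
\[
h(s)^2\lesssim\frac{s^2}{S+\eps}\lesssim s^2+\frac{D^2}{\eps}+\sum_\ell\frac{\xi_\ell^2}{S+\eps}.
\]
The second step is immediate if $S\ge\mu/2$. Otherwise $1/5\le s^2\le\mu^2$, so either $D$ or $\sum_\ell\xi_\ell^2$ is at least $1/10$. Now \eqref{eq:two} and \eqref{eq:weighted} give $\Et h(s)^2\lesssim\eps^2$. By Cauchy--Schwarz, $\Et|Dh(s)|\lesssim\eps^3$.
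\end{proof}

\begin{lemma}[The singular part]\label{lem:singular}
For $d\in\{2,3\}$, $2d$-wise independence implies $\Et H(W)\lesssim\eps^d$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:laplace}, it suffices to bound
\[
\mathcal I_d:=\int_T^\infty\frac{dt}{tM_d}.
\]
Cauchy--Schwarz gives
\[
1-e^{-\psi_\ell}\ge\E\frac{tZ_\ell}{1+tZ_\ell}\ge\frac{t\mu_\ell^2}{\mu_\ell+tv_\ell+t\mu_\ell^2},
\]
so $x_\ell\ge t\mu_\ell^2/(\mu_\ell+tv_\ell)$. For a nonempty set $I$ with $\mu_I=\sum_{\ell\in I}\mu_\ell$, a second application gives
\begin{equation}\label{eq:odds}
\Bigl(\sum_{\ell\in I}x_\ell\Bigr)^{-1}\le\frac1{t\mu_I}+\frac v{\mu_I^2}.
\end{equation}

\emph{Case 1: $\mu_1\le1/10$.} There are three disjoint sets $I$ with $\mu_I\ge1/5$. The product of $d$ of the corresponding sums in \eqref{eq:odds} is at most $M_d$, so $1/M_d\lesssim t^{-d}+G^d$. Lemma \ref{lem:laplace} and \eqref{eq:psi} also give $1/M_d\lesssim(\log t)^{-d}$. Hence
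\[
\mathcal I_d\lesssim T^{-d}+\int_0^\infty\min\{G,1/z\}^d\,dz\lesssim\eps^d+G^{d-1}\lesssim\eps^d.
\]

\emph{Case 2: $\mu_1>1/10$.} Here $\eta\le0.91$. For $t\ge T$, put
\[
u=\eta+\eps\le1,\qquad\beta=\eps/u\le1,\qquad z=\log(tu)\ge\log(1/\beta)\ge0.
\]
We have $(Z_1+\eta)e^{-tZ_1}\le u$. Splitting at $Z_1=1/20$ and using \eqref{eq:drop} gives
\[
e^{-\psi_1}\le\E e^{-tZ_1}\lesssim Gu+e^{-T/20}\lesssim Gu.
\]
Combining this with \eqref{eq:tail}, there is an absolute constant $C$ such that
\[
\psi_1\ge a,\qquad\psi\ge a+z,\qquad\text{where }a=-\log(CGu).
\]
Let $M'_{d-1}$ be formed from $x_2,\dots,x_m$ only. Then $M_d\ge e^{\psi_1}M'_{d-1}$, and we use this in two ways. First, $M'_{d-1}\ge1+\sum_{\ell\ge2}x_\ell$, so
\begin{equation}\label{eq:first}
1/M_d\lesssim Gu\,(e^{-z}+\beta^2).
\end{equation}
This follows from \eqref{eq:odds} if $\eta\ge\eps$, and from $\beta\ge1/2$ otherwise. Second, $M'_{d-1}\ge\exp_{d-1}(\psi-\psi_1)$. Since $e^y\exp_j(w)\ge\exp_j(y+w)$ for $y,w\ge0$, we get $M_d\ge e^a\exp_{d-1}(z)$, so
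\begin{equation}\label{eq:second}
1/M_d\lesssim Gu\,z^{-(d-1)}.
\end{equation}
For $d=3$, \eqref{eq:first} and \eqref{eq:second} give
\[
\mathcal I_3\lesssim Gu\Bigl(\beta+\int_0^\infty\min\{\beta^2,z^{-2}\}\,dz\Bigr)\lesssim Gu\beta=\eps^3.
\]
For $d=2$, use them when $z\le1/(Gu)$. Beyond that point use $M_2\ge\psi^2/2\ge z^2/2$, which follows from \eqref{eq:psi}. Since $\beta^2/(Gu)=u^{-3}$,
\[
\mathcal I_2\lesssim Gu\Bigl(\beta+\int_0^{1/(Gu)}\min\{\beta^2,z^{-1}\}\,dz\Bigr)+Gu
\lesssim Gu\Bigl(1+\log\frac1u\Bigr)\lesssim\eps^2.\qedhere
\]
\end{proof}

\section{The six-wise threshold}

\begin{theorem}[Sharp order of the shortfall]\label{thm:growth}
There are an absolute constant $C$ and constants $c_k>0$ such that, for $0<\tau\le1$,
\[
\begin{array}{cl}
\Delta_k(\tau)=\infty&(k=2,3),\\[3pt]
c_k\tau\le\Delta_k(\tau)\le C\tau&(k=4,5),\\[3pt]
c_k\tau^{3/2}\le\Delta_k(\tau)\le C\tau^{3/2}&(k\ge6).
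\end{array}
\]
The upper bounds hold for every $\tau>0$.
\end{theorem}

\begin{proof}
The lower bounds follow from Propositions \ref{prop:three}, \ref{prop:five} and \ref{prop:any}. In the second case we use that consecutive even squares have bounded ratio and that $\Delta_k$ is nondecreasing.

For the upper bounds, let $d=2$ if $k\in\{4,5\}$ and $d=3$ if $k\ge6$. If $G=0$, then $W\equiv1$ and there is no shortfall. If $G$ is positive and small, then \eqref{eq:split}, the inequality $H\ge0$, and Lemmas \ref{lem:smooth} and \ref{lem:singular} give
\[
G-\Gt\le|\E F(W)-\Et F(W)|+\Et H(W)\lesssim G^{d/2}.
\]
If $G$ is bounded below by an absolute positive constant, Proposition \ref{prop:additive} gives the same estimate.
\end{proof}

\begin{corollary}[Independence needed for a profit]\label{cor:six}
There is an absolute constant $G_0>0$ such that six-wise independence implies $\Gt\ge G/2$ in every market with $G\le G_0$. Under five-wise independence, no positive bound on $G$ implies even $\Gt\ge0$. Moreover, for each $\delta>0$ there is a $k$, depending only on $\delta$, such that $k$-wise independence implies $\Gt\ge(1-\delta)G$ in every market.
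\end{corollary}

\begin{proof}
The first claim holds with $G_0=(2C)^{-2}$, and the second follows from Proposition \ref{prop:five}. For the third, Theorem \ref{thm:growth} covers $G\le(\delta/C)^2$. For larger $G$, apply Proposition \ref{prop:additive} with $d\ge3$ so large that $\kappa_d(1+3C^2/\delta^2)\le\delta$.
\end{proof}

\begin{remark}[Higher risk aversion]
For $\gamma>1$, no fixed order of independence protects the portfolio computed under independence. Take $m$ fair bits with sum $N$, and let $V=2N/m+a$ with $a^\gamma=m2^{-m}$. As in Proposition \ref{prop:five}, both $\E V^{-\gamma}$ and $\E V^{1-\gamma}$ tend to one. Choose prices for which $V$ satisfies \eqref{eq:kkt}. Its cost is then $\E V^{1-\gamma}/\E V^{-\gamma}$, so the optimal wealth is $W=(1+o(1))V$. The standard linear constructions of $k$-wise independent fair bits \cite{ABI} give $N=0$ probability at least $(2m)^{-k}$. Hence $\Et W^{1-\gamma}\to\infty$, and the true certainty equivalent tends to zero.
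\end{remark}

\begin{remark}[Constants]
We have not optimized $C$ or $G_0$. Corollary \ref{cor:six} shows that there is a least $k$ for which $k$-wise independence implies $\Gt\ge0$ in every market, with no restriction on $G$, and that this $k$ is at least six. We do not know whether it equals six.
\end{remark}

\end{document}
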